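# On the Deterioration of Broyden's Update in Even and Odd Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dennis bounded the error in Broyden's Jacobian approximation by a multiple of the length of the path along which it is updated. We find the exact asymptotic multiple for every $C^2$ map with Lipschitz Jacobian on a bounded convex domain in $\mathbb R^N$, $N\ge2$. We then update cyclically at $n$ sample points of a smooth closed curve. If $N$ is odd, the error stays bounded as $n\to\infty$ for an open dense set of curves. If $N$ is even, it grows to order $n$ for every simple curve lying on no sphere or hyperplane and every map outside a proper linear subspace.

The same alternative governs Broyden's method when it follows a periodically moving regular root with one step per sample. In the first case, for mildly nonlinear maps and exact initial data, the error is $O(n^{-2})$ for all time. In the second it keeps returning to order at least $n^{-3/2}$, unless the iteration breaks down.

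## 1. Introduction

Broyden [4] proposed replacing the Jacobian $J$ of a map $F$ by matrices which are corrected after each step. Given points $x_0,x_1,\dots$, put $s_k=x_{k+1}-x_k$ and $y_k=F(x_{k+1})-F(x_k)$. His update is

$$B_{k+1}=B_k+\frac{(y_k-B_ks_k)s_k^\top}{|s_k|^2}.\tag{1}$$

Dennis [6] proved that if $J$ has Lipschitz constant $K$, then

$$\|B_k-J(x_k)\|\le\|B_0-J(x_0)\|+\frac{3K}{2}\sum_{j<k}|s_j|.\tag{2}$$

His proof makes no use of how the points were chosen, and the estimate has become standard [7, Chapter 8].

Dennis made two comments on (2). The first was that only a "wrong-way triangle inequality" separates it from the hypothesis used for Newton-like methods,

$$\|B_k-J(x_k)\|\le\delta_0+\delta_1|x_k-x_0|.\tag{3}$$

The second was that (2) should be too pessimistic when the update directions run through a basis sufficiently often. Our purpose is to find how far (2) can be improved in these two respects.

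For a single system near a regular root, the whole path is short and convergence is superlinear [5]. The difference between (2) and (3) matters when the matrix is carried from one system to the next, as in continuation [1], time stepping [8] and visual servoing [10]. The path may then be very long while the region stays small.

The earlier refinements of (2) known to us are upper bounds. Li and Fukushima [11] used the orthogonality in (1) to add errors in squares. Moré and Trangenstein [14] showed that uniformly linearly independent steps recover the Jacobian along suitably convergent iterates. Mannel's experiments [12] indicate that this independence fails for a single system.

Each row of (1) is a Kaczmarz projection. A periodic path therefore leads to a limit cycle (Tanabe [16]), and a path through finitely many points gives bounded matrices (Meshulam [13]; see also [2]). These bounds depend on the set of points, and we shall determine how the cycle grows when a curve is sampled more finely. The geometric ideas we borrow are classical: parallel normal frames [3], and the passage from slowly varying projections to parallel transport, familiar from the geometric phase [15]. We have not found them applied to the growth of Broyden's matrices.

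In Section 2 we compute the exact rate of deterioration per unit length. It follows that (3) fails in general, even in an arbitrarily small ball. In Section 3 we treat closed curves whose steps run through a basis on every lap, and find that the parity of the dimension decides whether this helps. In Section 4 the points are generated by Broyden's method itself, applied to a moving root. Section 5 shows that, in three dimensions, the deterioration can end in breakdown even when every earlier system was solved exactly.

## 2. Error Bounds and the Exact Rate of Deterioration

Let $D\subset\mathbb R^N$, $N\ge2$, be bounded, open and convex. Let $F:D\to\mathbb R^N$ satisfy $\|J(x)-J(x')\|\le K|x-x'|$. Vector norms are Euclidean and matrix norms are spectral. A *path* is a sequence in $D$ with all $s_k\neq0$. Write

$$u_k=\frac{s_k}{|s_k|},\qquad Q_k=I-u_ku_k^\top,\qquad \bar J_k=\int_0^1J(x_k+ts_k)\,dt,$$

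and put $E_k=B_k-J(x_k)$ and $L_k=\sum_{j<k}|s_j|$. Then (1) reads

$$B_{k+1}=B_kQ_k+\bar J_ku_ku_k^\top.\tag{4}$$

Two sequences $B_k,B_k'$ updated along the same path thus differ by $(B_0-B_0')Q_0\cdots Q_{k-1}$. Also, subtracting a linear map from $F$, and its matrix from $B_0$, does not change $E_k$.

We begin with two elementary estimates. The second uses the orthogonality argument of [11].

**LEMMA 1.** *Along any path,*

$$\|E_k\|\le\|E_0\|+KL_k.\tag{5}$$

*If $x_0,\dots,x_k$ lie within distance $r$ of $\bar x\in D$, then*

$$\|B_k-J(\bar x)\|^2\le\|B_0-J(\bar x)\|^2+kK^2r^2.\tag{6}$$

*Proof.* Put $A(t)=J(x_k+ts_k)$, so that $\|A'(t)\|\le K|s_k|$ almost everywhere. By (4) and an integration by parts,

$$E_{k+1}=E_kQ_k-\int_0^1A'(t)\,(Q_k+tu_ku_k^\top)\,dt.\tag{7}$$

The matrix in parentheses has norm one, which gives (5).

For any matrix $X$ and vector $z$, multiplying $XQ_k+zu_k^\top$ by its transpose shows that

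$$\|XQ_k+zu_k^\top\|^2\le\|XQ_k\|^2+|z|^2.\tag{8}$$

Taking $X=B_k-J(\bar x)$ and $z=(\bar J_k-J(\bar x))u_k$ gives (6). ∎

**Definition.** A *loop* is a $C^\infty$ map $c:\mathbb R\to D$ of period one with $c'\ne0$. It is *full* if it lies in no hyperplane. Let $T=c'/|c'|$. A *parallel field* is a solution of

$$\nu'=-(T'\cdot\nu)\,T,\qquad \nu(0)\perp T(0).\tag{9}$$

Its *drift* is

$$d(\nu)=\int_0^1J(c(t))\,\nu'(t)\,dt.$$

We denote by $V$ the space of parallel fields of period one.

Parallel fields stay orthogonal to $T$ and have constant inner products. Let the columns of the $N\times(N-1)$ matrix $Z(t)$ be orthonormal parallel fields. Then

$$Z(t+1)=Z(t)R$$

for an orthogonal matrix $R$, the *holonomy* of the loop. Since $\det[Z,T]$ is constant, $\det R=1$. Clearly $V=\{Zv:Rv=v\}$. On $V$, the drift is unchanged when a linear map is added to $F$. Put

$$\Gamma=\int_0^1Z'^\top Z'\,dt,\qquad W=\int_0^1J(c(t))Z'(t)\,dt.$$

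Throughout, $h=1/n$ and $n$ is large. Unless we say otherwise, constants $C$ and those implied by $O(\cdot)$ depend only on the loop.

**LEMMA 2.** *Let $x_k=c(kh)$, and let $\Lambda$ be $K$ plus the maximum of $\|J\|$ on the convex hull of $c$. There is a matrix $Z_0$ with orthonormal columns such that the matrices $X_m=B_{mn}Z_0$ satisfy*

$$X_{m+1}R_h=X_mP_h+W_h.\tag{10}$$

*The coefficients do not depend on $m$ or $B_0$, the matrix $R_h$ is orthogonal, and*

$$R_h=R+O(h^2),\qquad P_h=I-\tfrac12h\Gamma+O(h^2),\qquad W_h=W+O(\Lambda h).$$

*For $1\le k\le n$, the matrix $B_{mn+k}$ is an affine function of $X_m$, the same function for all $m$, and*

$$B_{mn+k}=X_mZ(kh)^\top+O(h\|X_m\|+\Lambda).\tag{11}$$

*Proof.* Let $T_h(t)$ be the unit vector along $c(t+h/2)-c(t-h/2)$. Then $T_h=T+O(h^2)$, and likewise for each derivative. Solving (9) with $T_h$ in place of $T$ gives an orthonormal frame $\tilde Z(t)$ of $T_h(t)^\perp$. We choose its initial value so that $\tilde Z=Z+O(h^2)$ on $[0,2]$, together with three derivatives. Then $\tilde Z(t+1)=\tilde Z(t)R_h$, where $R_h=R+O(h^2)$ is orthogonal.

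Put $t_k=(k+\frac12)h$ and $Z_k=\tilde Z(t_k)$. We have $u_k=T_h(t_k)$ and $Q_k=Z_kZ_k^\top$. With $Y_k=B_kZ_k$, equation (4) becomes

$$B_{k+1}=Y_kZ_k^\top+\bar J_ku_ku_k^\top.\tag{12}$$

The columns of $\tilde Z'$ are multiples of $T_h$. Hence $\tilde Z^\top\tilde Z'=0$ and $\tilde Z^\top\tilde Z''=-\tilde Z'^\top\tilde Z'$. Multiply (12) by $Z_{k+1}$ and use Taylor's formula. For $0\le k<n$ this gives

$$Y_{k+1}=Y_k\bigl[I-\tfrac12h^2(Z'^\top Z')(t_k)+O(h^3)\bigr]+hJ(c(t_k))Z'(t_k)+O(\Lambda h^2).$$

Composing these affine maps, we obtain $Y_n=Y_0P_h+W_h$ with $P_h,W_h$ as stated. We also obtain $Y_k=Y_0+O(h\|Y_0\|+\Lambda)$ for $k\le n$.

Since $Z_n=Z_0R_h$, the first relation is (10) for $m=0$. The second, with (12), gives (11). Every lap uses the same points, so both hold for all $m$. ∎

*Example.* Let $F$ be $C^2$, let $u,v$ be orthonormal, and let $0<\lambda<1$. Consider the ellipse

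$$c(t)=x+\epsilon(u\cos2\pi t+\lambda v\sin2\pi t),$$

and let $\ell$ be its length. Write $c'=pu+qv$. The unit normal $\nu=(qu-pv)/|c'|$ belongs to $V$. Integrating by parts,

$$d(\nu)=-\int_0^1F''(c)[c',\nu]\,dt=\int_0^1\frac{(p^2-q^2)F''(c)[u,v]+pq\,\bigl(F''(c)[v,v]-F''(c)[u,u]\bigr)}{|c'|}\,dt.$$

By symmetry $\int_0^1pq/|c'|\,dt=0$. Hence, as $\epsilon\to0$,

$$\frac{d(\nu)}{\ell}\to\theta(\lambda)F''(x)[u,v],\qquad\theta(\lambda)=\frac1\ell\int_0^1\frac{p^2-q^2}{\sqrt{p^2+q^2}}\,dt.\tag{13}$$

The number $\theta(\lambda)$ does not depend on $\epsilon$, and for quadratic $F$ the limit is an equality. The last integral decreases strictly with $\lambda$ and vanishes at $\lambda=1$, so $\theta(\lambda)>0$. Also $\theta(\lambda)\to1$ as $\lambda\to0$.

We can now say exactly how the deterioration depends on the nonlinearity of $F$.

**THEOREM 1.** *Suppose in addition that $F$ is $C^2$, and put*

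$$K_\perp=\sup\{|F''(x)[u,v]|:\ x\in D,\ |u|=|v|=1,\ u\perp v\}.$$

*Let $G(L)$ be the supremum of $\|E_k\|$ over all paths in $D$ with $E_0=0$ and $L_k\le L$. Then*

$$G(L)\le K_\perp L+\tfrac12K\sqrt{L\operatorname{diam}D},\qquad\lim_{L\to\infty}\frac{G(L)}L=K_\perp.$$

*Proof.* In (7) we have $\|A'(t)Q_k\|\le K_\perp|s_k|$. By (8),

$$\|E_{k+1}\|^2\le(\|E_k\|+K_\perp|s_k|)^2+\tfrac14K^2|s_k|^2.$$

For nonnegative numbers, $\sqrt{(a+b)^2+e^2}\le a+\sqrt{b^2+e^2}$. Induction therefore gives

$$\|E_k\|\le K_\perp L_k+\tfrac12K\Bigl(\sum_{j<k}|s_j|^2\Bigr)^{1/2},$$

which proves the upper bound.

Now take a loop of length $\ell$ with a unit field $\nu=Zv\in V$. Let $x_k=c(kh)$ and $B_0=J(x_0)$. Fix $m$ and let $n\to\infty$. By (10), the matrices $X_0,\dots,X_m$ stay bounded, and $X_{j+1}v-X_jv\to Wv=d(\nu)$. Since $x_{mn}=x_0$,

$$E_{mn}Z_0v=X_mv-X_0v\to m\,d(\nu).$$

The path has length at most $m\ell$, so $G(m\ell)\ge m|d(\nu)|$. As $G$ is nondecreasing, $\liminf G(L)/L\ge|d(\nu)|/\ell$. By (13), the right side can be made arbitrarily close to $K_\perp$. ∎

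Thus, if $K_\perp>0$, no constants $\delta_0,\delta_1$ make (3) true for all paths. The map $F(x)=x+x^{(1)}x^{(2)}e_N$ has $K=K_\perp=1$ on every ball about its regular root $0$. So the factor $3/2$ in (2) can be lowered to $1$, by (5), and no further.

## 3. The Parity of the Dimension

The paths used in Theorem 1 are planar. On a full loop, every lap supplies a basis of step directions whose conditioning is bounded independently of $n$. The next theorem describes what this achieves.

**THEOREM 2.** *Let $c$ be a full loop. Choose a basis $\{\nu_i\}$ of $V$ with $\int_0^1\nu_i'\cdot\nu_j'\,dt=\delta_{ij}$. There are $n_0$ and $C$, depending only on $c$, with the following property. If $n\ge n_0$ and $x_k=c(k/n)$, then $B_k-\hat B_k\to0$ as $k\to\infty$, where $\hat B_k$ has period $n$ and does not depend on $B_0$. Moreover,*

$$\Bigl\|\hat B_k-J(x_k)-2n\sum_i d(\nu_i)\,\nu_i(k/n)^\top\Bigr\|\le CK.\tag{14}$$

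*Consequently:*

(a) *If $d$ vanishes on $V$, then $\|E_k\|\le\|E_0\|+2CK$ for all $k\ge0$ and $n\ge n_0$.*

(b) *Otherwise $\|\hat B_k-J(x_k)\|/n$ tends to a positive limit as $n\to\infty$, uniformly in $k$.*

*Proof.* Subtract a linear map so that $J(c(0))=0$. Then $\Lambda=O(K)$.

If $v^\top\Gamma v=0$, then $Zv$ is a constant vector normal to the loop, and so $v=0$. Thus $\Gamma$ is positive definite, and the basis $\{\nu_i\}$ exists. It also follows that $\|P_h\|\le1-\gamma h$ for some $\gamma>0$ and all large $n$.

Hence (10) defines a contraction. Its fixed point $\hat X$ satisfies, for every $X$,

$$\|X-\hat X\|\le\frac{\|X(R_h-P_h)-W_h\|}{\gamma h}.\tag{15}$$

By Lemma 2, the convergence $X_m\to\hat X$ gives the periodic limit $\hat B_k$, which itself satisfies (4).

Write $\nu_i=Zv_i$ and put $A=2\sum_iWv_iv_i^\top$. Then $AR=A$. Since $v_i^\top\Gamma v_j=\delta_{ij}$, the matrix $W-\frac12A\Gamma$ vanishes on $\ker(R-I)$. It therefore equals $A_0(R-I)$ for some $A_0=O(K)$. For $X=nA+A_0$ we obtain

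$$X(R_h-P_h)=(nA+A_0)\bigl(R-I+\tfrac12h\Gamma+O(h^2)\bigr)=W+O(Kh).$$

By (15), $\hat X=nA+O(K)$. Substitution in (11) proves (14).

Part (a) follows because $\|B_k-\hat B_k\|$ does not increase with $k$. In case (b) we have $A\neq0$, and the leading term $nAZ(k/n)^\top$ has norm $n\|A\|$. ∎

In case (b), finer sampling makes the eventual approximation worse. We now determine which case to expect.

**THEOREM 3.** (a) *Let $N\ge3$ be odd. The loops with $V=\{0\}$ form an open dense set in the $C^\infty$ topology. They are full, and Theorem 2(a) applies to them for every $F$.*

(b) *Let $N$ be even. Then $V\ne\{0\}$ for every loop. If the loop is simple and lies on no sphere or hyperplane, the maps $F$ whose drift vanishes on $V$ form a proper linear subspace, which omits some polynomial map. Theorem 2(b) applies to every $F$ outside this subspace.*

*Proof.* We begin with (b). An orthogonal matrix of odd order and determinant one has the eigenvalue one. So there is a unit field $\nu\in V$. By (9), $\nu'=-\kappa c'$ for a smooth periodic function $\kappa$, and

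$$d(\nu)=-\int_0^1\kappa\,(F\circ c)'\,dt=\int_0^1\kappa'(t)F(c(t))\,dt.$$

If $\kappa$ were constant, then $\nu+\kappa c$ would be constant. The loop would lie on a sphere if $\kappa\ne0$, and in a hyperplane if $\kappa=0$. Hence $\kappa'\not\equiv0$.

Since the loop is simple, the Weierstrass theorem provides polynomials $f$ with $f\circ c$ uniformly close to $\kappa'$. For a close enough approximation, $F=fe_1$ has $d(\nu)\ne0$. The drift is linear in $F$, so (b) follows.

In (a), the condition is $\det(I-R)\ne0$, which is open. It implies fullness, since the normal of a hyperplane containing the loop would belong to $V$.

For density we first construct one loop in $\mathbb R^N$ with $R=-I$. Equation (9) involves only the curve $T$ on the unit sphere, and its transport is unaffected by reparametrization. Along an arc of a great circle, the transport is the rotation in the plane of that arc. The circuit $e_N\to e_{2j-1}\to e_{2j}\to e_N$ along quarter circles therefore sends $e_{2j-1}$ to $e_{2j}$ and $e_{2j}$ to $-e_{2j-1}$. It fixes the other coordinate vectors orthogonal to $e_N$.

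Let $T_1$ make this circuit twice for each $j=1,\dots,(N-1)/2$. Then let it visit each of the points $\pm e_i$, returning each time by the same route. Parametrize $T_1$ smoothly with period one, so that it rests for an interval at each vertex and turning point. Its holonomy is $-I$.

We close the curve by Fenchel's device [9]. Add to the constant $1$ nonnegative bump functions supported in the resting intervals at $\pm e_i$, so as to obtain a smooth periodic $w>0$ with $\int_0^1wT_1\,dt=0$. A primitive $c_1$ of $wT_1$ is the required loop.

Now let $c$ be any loop. The pairs $(t,U)$ with $UT_1(t)=-T(t)$ form a submanifold of $(\mathbb R/\mathbb Z)\times SO(N)$ of codimension $N-1\ge2$. Its projection to $SO(N)$ has measure zero. Choose $U$ outside that projection. Then

$$c^\lambda=(1-\lambda)c+\lambda Uc_1$$

has nonvanishing derivative for $0\le\lambda\le1$.

Let $T^\lambda$ be its unit tangent and $R^\lambda$ its holonomy. Let $\Phi^\lambda$ be the fundamental matrix at time one of the differential equation in (9). Then

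$$\det(I-R^\lambda)=\det\bigl[I-\Phi^\lambda\bigl(I-T^\lambda(0)T^\lambda(0)^\top\bigr)\bigr].$$

The coefficients of that equation are analytic in $\lambda$, so this determinant is real analytic on $[0,1]$. It is nonzero at $\lambda=1$, and hence for all sufficiently small $\lambda>0$. For such $\lambda$ the loop $c^\lambda$ lies in $D$, and it tends to $c$ as $\lambda\to0$. ∎

In the plane, part (b) covers every simple loop except a circle. For $N=3$ and nonvanishing curvature, $R$ is, up to orientation, rotation through the total torsion [3]. The condition in (a) then says that the total torsion is not a multiple of $2\pi$.

## 4. Broyden's Method for a Moving Root

So far the points have been prescribed. We now let the method generate them. Put $c_k=c(kh)$ and $b_k=F(c_k)$. The data $b_k$ are given, and one full Broyden step is taken for each system $F(x)=b_{k+1}$:

$$B_ks_k=b_{k+1}-F(x_k),\qquad x_{k+1}=x_k+s_k.\tag{16}$$

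The matrix is then updated by (1). Write $\xi_k=x_k-c_k$ for the error.

The points may now oscillate about the loop, so Lemma 2 does not apply. The following lemma replaces it.

**LEMMA 3.** *There are $\eta_0>0$ and $n_0$, depending only on $c$, with the following property. Let $n\ge n_0$, and let $x_0,\dots,x_n\in D$ satisfy $|\xi_k|\le\eta_0h$. Then $|s_k|\ge h/C$.*

*Let $B_0,\dots,B_n$ be any matrices satisfying* (1), *and put $z_k=(B_{k+1}-B_k)u_k$. Let $M$ bound all $\|B_k\|$, and also $\|J\|$ on the convex hull of the points and the loop. Then every unit parallel field satisfies*

$$|B_n\nu(1)-B_0\nu(0)-d(\nu)|\le CMh+C\sum_{k<n}|z_k|\Bigl(h+\frac{|\xi_k|+|\xi_{k+1}|}h\Bigr).\tag{17}$$

*Proof.* Put $\sigma_k=c_{k+1}-c_k$, so that $s_k=\sigma_k+\xi_{k+1}-\xi_k$. The bound $|s_k|\ge h/C$ holds if $\eta_0$ is small and $n$ is large.

Write $\nu'=-\kappa c'$, and let $\nu_k,\kappa_k$ be the values at $kh$. Then $\nu_{k+1}-\nu_k=-\kappa_k\sigma_k+O(h^2)$. Since $B_{k+1}-B_k=z_ku_k^\top$,

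$$B_{k+1}\nu_{k+1}-B_k\nu_k=z_k(u_k\cdot\nu_k)-\kappa_kB_{k+1}\sigma_k+O(Mh^2).\tag{18}$$

From $\sigma_k\cdot\nu_k=O(h^2)$ we get

$$|u_k\cdot\nu_k|\le C\Bigl(h+\frac{|\xi_k|+|\xi_{k+1}|}h\Bigr).$$

Put $q_k=F(x_k)-F(c_k)-B_k\xi_k$, which is $O(Mh)$. The secant equation $B_{k+1}s_k=y_k$ gives

$$B_{k+1}\sigma_k=F(c_{k+1})-F(c_k)+q_{k+1}-q_k+z_k(u_k\cdot\xi_k).$$

Insert this in (18) and sum over $k$. We have

$$-\sum_{k<n}\kappa_k\bigl(F(c_{k+1})-F(c_k)\bigr)=d(\nu)+O(Mh).$$

Summation by parts gives $\sum\kappa_k(q_{k+1}-q_k)=O(Mh)$, because $\kappa$ has bounded variation. The terms containing $z_k$ are bounded by the sum in (17). ∎

**LEMMA 4.** *If $c$ is full, then $\eta_0$, $n_0$ and a constant $\alpha>0$ can be chosen so that, in Lemma 3,*

$$\|X\|\le\alpha^{-1}\max_{k<n}|Xu_k|\quad\text{for every matrix }X,\qquad\|Q_0\cdots Q_{n-1}\|^2\le1-\alpha^2h.$$

*Proof.* By fullness and compactness there is $\alpha>0$ such that $\max_t|T(t)\cdot v|\ge2\alpha$ for every unit vector $v$. For $kh\le t\le(k+1)h$ we have $|u_k-T(t)|\le C(h+\eta_0)$. We may therefore arrange that $\max_k|u_k\cdot v|\ge\alpha|v|$ for all $v$. Taking $v=X^\top w$ with $|w|=1$ proves the first inequality.

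For the second, let $|v_0|=1$ and $v_{k+1}=Q_kv_k$. Then $\sum_{k<n}|v_{k+1}-v_k|^2=1-|v_n|^2$. Since $u_k\cdot v_{k+1}=0$,

$$\alpha\le\max_k|v_0-v_{k+1}|\le\sqrt{n(1-|v_n|^2)}.$$

This gives the required bound for the transposed product. ∎

We first show when the iteration has second-order accuracy, as it does with exact Jacobians.

**THEOREM 4.** *For each loop $c$ there are $\omega>0$, depending only on $c$, and $n_0$, depending only on $c$ and $D$, with the following property. Let $\|J(x)^{-1}\|\le\beta$ on $D$, let $n\ge n_0$, and start* (16) *from $x_0=c(0)$ and $B_0=J(x_0)$.*

(a) *If $m$ is a positive integer with $m\beta K\le\omega$, the iteration is well defined and $|\xi_k|\le h^2$ for $k\le mn$.*

(b) *If $V=\{0\}$ and $\beta K\le\omega$, the same holds for all $k$.*

*Proof.* Suppose that $|\xi_j|\le h^2$ for $j\le k$ and that $\beta\|E_k\|\le\frac12$. Then $\|B_k^{-1}\|\le2\beta$. With $p=c_{k+1}-x_k$, equation (16) gives

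$$B_k\xi_{k+1}=F(c_{k+1})-F(x_k)-B_kp=-E_kp+O(Kh^2).$$

For $k\ge1$ we have $p-s_{k-1}=O(h^2)$, and the secant equation gives $E_ks_{k-1}=O(Kh^2)$. For $k=0$ we have $E_0=0$. In both cases

$$|\xi_{k+1}|\le C\beta(\|E_k\|+K)h^2.$$

So the induction continues as long as $\beta(\|E_k\|+K)$ is below a constant depending only on $c$. For large $n$, the new point lies in $D$ and differs from $x_k$.

By (5), $\|E_k\|\le CKm$ during the first $m$ laps. This proves (a).

For (b) it suffices to show that $\|E_k\|\le CK$ along *every* path with $x_0=c(0)$, $E_0=0$ and all $|\xi_j|\le h^2$. This assertion concerns only the update, so we may subtract a linear map and assume $J(c(0))=0$. Then $J=O(K)$ on the convex hull of the path and the loop.

Since $V=\{0\}$, the map $\nu\mapsto\nu(1)-\nu(0)$ is an isomorphism from the parallel fields onto $T(0)^\perp$. We can therefore define a matrix $B^*=O(K)$ by

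$$B^*T(0)=0,\qquad B^*(\nu(1)-\nu(0))=d(\nu)\quad\text{for all parallel }\nu.$$

Take any complete lap of the path, and renumber its points $0,\dots,n$. Let $B_k'$ be the matrices obtained along it from $B_0'=B^*$. By (5) they are $O(K)$. Their corrections satisfy $z_0=O(K)$ and, for $k\ge1$,

$$z_k=(\bar J_k-B_k')(u_k-u_{k-1})+(\bar J_k-\bar J_{k-1})u_{k-1}=O(Kh).$$

Lemma 3 now gives $B_n'\nu(1)=B^*\nu(1)+O(Kh)$ for every unit parallel field. Also

$$B_n'T(0)=\bar J_{n-1}u_{n-1}+O(Kh)=O(Kh).$$

Thus $\|B_n'-B^*\|\le CKh$.

Returning to the original numbering and using Lemma 4, we find

$$\|B_{(m+1)n}-B^*\|\le(1-\tfrac12\alpha^2h)\,\|B_{mn}-B^*\|+CKh.$$

Hence $B_{mn}=O(K)$ uniformly in $m$ and $n$. Estimate (5) extends the bound to the intermediate steps. ∎

When there is drift, no choice of initial data preserves this accuracy. We measure the error on lap $m$ by

$$\rho_m=\Bigl(h\sum_{k=mn}^{(m+1)n}|\xi_k|^2\Bigr)^{1/2}.$$

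**THEOREM 5.** *Let $c$ be full, and suppose that $d$ does not vanish on $V$. There are positive constants $\eta$, $C_0$ and $n_0$, depending only on $F$ and $c$, with the following property. Let $n\ge n_0$, and start* (16) *from any $x_0\in D$ and any $B_0$. Among any $\lceil C_0\sqrt n\,\rceil$ consecutive laps which the iteration completes in $D$, there is one with*

$$\rho_m>\eta\,h^{3/2}.$$

*Proof.* In this proof constants may also depend on $F$, but not on $\eta$. Fix a unit field $\nu\in V$ with $d=d(\nu)\ne0$, and let $\eta\le\eta_0$.

Consider a lap with $\rho_m\le\eta h^{3/2}$. On it $\sum|\xi_k|^2\le\eta^2h^2$, so Lemmas 3 and 4 apply. By (16),

$$y_k-B_ks_k=F(x_{k+1})-F(c_{k+1}).$$

Hence $|z_k|\le C|\xi_{k+1}|/h$. Summing over the lap and using the Cauchy inequality,

$$\sum|z_k|\le C\eta\sqrt n,\qquad\sum|z_k|\,\frac{|\xi_k|+|\xi_{k+1}|}h\le C\eta^2.$$

Any two matrices of the lap differ in norm by at most $\sum|z_k|$, and $B_{k+1}u_k=\bar J_ku_k$ is bounded. Thus $|B_ju_k|\le C\sqrt n$ for every matrix $B_j$ and direction $u_k$ of the lap. Lemma 4 gives

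$$\|B_j\|\le C\sqrt n,\qquad mn\le j\le(m+1)n.\tag{19}$$

Now (17) yields

$$|(B_{(m+1)n}-B_{mn})\nu(0)-d|\le C(\eta^2+h^{1/2}).$$

Choose $\eta$ and $n_0$ so that the right side is at most $|d|/2$. Then each such lap increases the component of $B_{mn}\nu(0)$ along $d$ by at least $|d|/2$. By (19), at most $4C\sqrt n/|d|$ such laps can occur in succession. ∎

In odd dimensions, Theorem 4(b) applies to an open dense set of loops. In even dimensions it applies to none, and Theorem 5 shows that its conclusion can fail however small $\beta K$ is. Indeed, take any loop as in Theorem 3(b), and let $F(x)=x+\epsilon f(x)e_1$ with $f$ from that proof. The drift is nonzero for every $\epsilon\ne0$. In the plane, (13) supplies the explicit example $F(x)=x+x^{(1)}x^{(2)}e_2$ on any small noncircular ellipse about the origin with axes along $e_1,e_2$.

## 5. Reuse of the Matrix After Complete Solutions

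One might hope to remove the accumulated error by solving each system completely. Consider a sequence of systems $F(x)=F(a_j)$ whose roots $a_j$ lie within $\epsilon$ of a point $x^*$. Apply any number of full Broyden steps to each system, and pass the final point and matrix to the next. We count steps consecutively through the whole sequence.

**THEOREM 6.** (a) *Let $\|J(x^*)^{-1}\|\le\beta$, and let $D$ contain the closed ball of radius $3\epsilon$ about $x^*$. Let $|x_0-x^*|\le\epsilon$ and $B_0=J(x^*)$. As long as*

$$9\beta K\epsilon(\sqrt k+1)\le1,$$

*step $k$ is well defined and at least halves the distance to the current root.*

(b) *The order $\epsilon^{-2}$ of this number of steps cannot be improved for $N=3$. Let $F(x)=x+x^{(1)}x^{(2)}e_3$ on the unit ball, $x^*=0$ and $B_0=I$. For every sufficiently small $\epsilon$ there are a starting point and $O(\epsilon^{-2})$ roots $a_j$, all within $\epsilon$ of $0$, with the following property. Every system but the last is solved exactly in at most three steps. The first step on the last system produces a singular matrix and a nonzero residual.*

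*Proof.* (a) Suppose that $x_0,\dots,x_k$ lie within $3\epsilon$ of $x^*$. By (6), $\|B_k-J(x^*)\|\le3K\epsilon\sqrt k$, and so $\|B_k^{-1}\|\le3\beta/2$. If $a$ is the current root, then

$$|B_k(x_{k+1}-a)|=|B_k(x_k-a)-F(x_k)+F(a)|\le3K\epsilon(\sqrt k+1)|x_k-a|.$$

Thus $|x_{k+1}-a|\le\frac12|x_k-a|\le2\epsilon$, which completes the induction.

(b) Write $x=(p,\zeta)$ with $p\in\mathbb R^2$, and put $f(p)=p^{(1)}p^{(2)}$. The first two rows of $B$ satisfy every secant equation and never change. Denote the third row by $(g^\top,\mu)$.

Let $c(t)=(\frac12\cos2\pi t,\frac14\sin2\pi t)$ and $p_j=\epsilon c(jh)$, with $n$ chosen below. Take $a_j=(p_j,0)$ and $x_0=a_0$.

Suppose that $a_j$ has been reached with third row $(g_j^\top,1)$. Put

$$\sigma_j=p_{j+1}-p_j,\qquad v_j=\frac{\sigma_j}{|\sigma_j|},\qquad w_j=(\phi_j-g_j)\cdot v_j,$$

where $\phi_j$ is the mean of $\nabla f$ on $[p_j,p_{j+1}]$. The first step towards $a_{j+1}$ is $(\sigma_j,w_j|\sigma_j|)$. It changes the third row to

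$$g_{j+1}=g_j+\frac{w_jv_j}{1+w_j^2},\qquad\mu=1+\frac{w_j^2}{1+w_j^2}.\tag{20}$$

If $w_j=0$, the root has been reached. Otherwise the second step is parallel to $e_3$, leaves $g$ unchanged, and restores $\mu=1$. The third step then reaches $a_{j+1}$ without changing the matrix.

We compare (20) with the exact Broyden update $\tilde g_j$ for the scalar function $f$ along the points $p_j$, with $\tilde g_0=0$. After rescaling, this is the update for $\epsilon f$ along $c(jh)$. Apply Lemma 2 to this single row. The recursion (10) is then scalar, with

$$R_h=1,\qquad1-C_1h\le P_h\le1,\qquad W_h=\epsilon(d_0+O(h)).$$

Here $d_0\ne0$ by (13), and we may take $C_1\ge1$.

Choose $m=\lceil16/(\epsilon|d_0|)\rceil$ and $n=\lceil2C_1m\rceil$. Both are of order $\epsilon^{-1}$, and $P_h^i\ge\frac12$ for $i\le m$. For small $\epsilon$ it follows that

$$|\tilde g_{mn}|\ge m\epsilon|d_0|/4\ge4.$$

We claim that $|g_j|\ge3$ for some $j\le mn$. Suppose not. By (20),

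$$(\phi_{j-1}-g_j)\cdot v_{j-1}=\frac{w_{j-1}^3}{1+w_{j-1}^2}.$$

Both $v_j-v_{j-1}$ and $\phi_j-\phi_{j-1}$ are $O(h)$, so $|w_j|\le|w_{j-1}|^3+C\epsilon$. Since $|w_0|\le\epsilon$, induction gives $w_j=O(\epsilon)$ for small $\epsilon$.

The update (20) differs from the exact update of $g_j$ by at most $|w_j|^3$, and the exact update does not increase differences. Hence

$$|g_{mn}-\tilde g_{mn}|=O(mn\epsilon^3)=O(\epsilon).$$

This contradicts $|g_{mn}|<3$ and proves the claim.

Stop at a root $a_j$ with $|g_j|\ge3$. Let $\sigma$ be a small positive multiple of $g_j$. Then

$$w=\frac{f(p_j+\sigma)-f(p_j)-g_j\cdot\sigma}{|\sigma|}<-2.$$

Choose $\tau\in(0,1)$ with $1+w\tau/(1+\tau^2)=0$, and put $s=(\sigma,\tau|\sigma|)$.

Let the last system be $F(x)=F(a_j)+Bs$, where $B$ is the current matrix. Its root tends to $a_j$ as $\sigma\to0$. Since $|a_j|\le\epsilon/2$, that root lies within $\epsilon$ of $0$ for small $\sigma$. The first step on this system is $s$. It leaves the residual $w|\sigma|e_3\neq0$ and makes

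$$\mu=1+\frac{w\tau}{1+\tau^2}=0.$$

The third column of the new matrix is therefore zero. ∎

## 6. Concluding Remarks

For arbitrary paths, the length in Dennis's estimate cannot be replaced by a distance, and Theorem 1 gives its exact asymptotic coefficient. On a finely sampled full loop, running through a basis removes only a fraction of order $1/n$ of the error normal to the curve on each lap. The matrices remain bounded as $n\to\infty$ when the holonomy makes the contributions of successive laps cancel. In even dimensions there is always a normal direction in which it does not.

Our lower bounds concern prescribed paths or changing right-hand sides. They do not conflict with the local convergence theorems for one fixed system. We have not determined whether the exponent $3/2$ in Theorem 5 is attained; the theorem shows only that the long-time order cannot be higher.
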